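# Which Sketches Can Exploit Low Intrinsic Dimension? A Sharp Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching replaces a $d$-dimensional update in federated learning (FL) by $b$ numbers. Recent analyses charge the resulting noise to the intrinsic dimension $\mathcal I$ of the loss Hessian rather than to $d$, and allow Gaussian sketches, the subsampled randomized Hadamard transform (SRHT) and Count-Sketch interchangeably. When the intrinsic dimension is bounded only point by point, however, the Hessian met by an update depends on the sketch that produced it. We ask which sketches keep the benefit.

We answer this for every noise distribution, up to universal constants. The worst expected increase of the loss equals the least cost of splitting the noise into a mixture of sub-Gaussian vectors and a Euclidean remainder, and convex losses already attain it. The three standard sketches turn out to differ. Their largest safe step sizes are inversely proportional to
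$$1+\frac{\mathcal I}{b},\qquad 1+\mathcal I\min\Big\{1,\frac{\log(ed/\mathcal I)}{b}\Big\},\qquad 1+\min\Big\{\frac{\mathcal I}{\log 2b},\frac db\Big\},$$
respectively. We also prove lower bounds on the number of rounds. In particular, at constant accuracy and in polynomial dimension, linear methods with Count-Sketch need $\tilde\Theta(\mathcal I/b+\sqrt{\mathcal I})$ rounds.

## 1 Introduction

Communication is a main cost of FL, and linear sketching is a convenient way to reduce it. Each client sends $Rv$ in place of its update $v$, where $R\in\mathbb R^{b\times d}$ is a shared random matrix. The server averages the messages and applies $R^\top$. The result is unbiased, but its squared norm is inflated by a factor of about $d/b$. Under smoothness alone, this factor reappears in the number of rounds (Song et al., 2023).

Chen, Li and Banerjee (2024) propose to replace $d$ by the intrinsic dimension of the Hessian, $\sum_i|\lambda_i|/\max_i|\lambda_i|$. Their sketched adaptive FL (SAFL) framework admits any linear unbiased sketch that preserves inner products of *fixed* vectors with high probability. It lists the Gaussian sketch, SRHT and Count-Sketch as instances.

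To control the second-order term, they apply this property to the eigenvectors of the Hessian in the Taylor remainder. Unless the loss is quadratic, those eigenvectors can depend on the sketch. A loss with only a few curved directions at each point may turn them toward wherever the noise lands. This raises the question:

> *What must the noise of a sketch satisfy for a pointwise bound on the intrinsic dimension to control its effect on the loss?*

Variance does not decide the matter, and neither does the inner-product property. The closest rigorous result is that of Akiyama (2026), who handles a single Gaussian direction and leaves other distributions open. Our contributions are as follows.

(1) We determine, for every random vector and every $\mathcal I$, the worst expected second-order term up to universal constants (Theorem 3.1). The criterion is necessary as well as sufficient, and it assumes no independence, symmetry or convexity.

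(2) We evaluate the criterion for the three standard sketches, for all $b$, $d$ and $\mathcal I$ (Theorem 3.2). The Gaussian sketch is optimal, the logarithm of the dimension is necessary for SRHT, and Count-Sketch can gain as little as $\log b$ from $b$ rows. Convergence guarantees for nonconvex FL follow (Corollary 1).

(3) We show that the sketches also differ over many rounds. In high dimension, our deterministic rates for SRHT and Count-Sketch are optimal among coordinatewise optimizers, including Adam and AMSGrad (Theorem 4.1). In polynomial dimension, linear methods gain at most logarithmic factors at constant accuracy from enlarging Count-Sketch beyond $b\approx\sqrt{\mathcal I}$ (Theorem 4.2).

## 2 Related Works

**Sketching under spectral conditions.** Yue et al. (2023a) introduce the supremum of the Hessian nuclear norm as an effective dimension. Yue et al. (2023b) analyze Gaussian sketches. Their bounds are dimension-free when one matrix of small trace dominates all Hessians, while their general nonconvex bounds retain powers of $d$. Malladi et al. (2023) use a local dominating matrix. Shrivastava et al. (2024) and Chen et al. (2024) bring spectral conditions to sketched distributed deep learning.

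Under a pointwise nuclear-norm bound alone, Akiyama (2026) proves dimension-free convergence of the two-point Gaussian zeroth-order method. With exact directional derivatives, this is the Gaussian sketch with $b=1$. Peng et al. (2026) separate deterministic from randomized zeroth-order methods on such classes.

**Sub-Gaussian comparison.** Van Handel (2025) strengthens Talagrand's comparison theorem to domination in the convex order. Hua, Song and Tudose (2026) realize this domination by a coupling with uniformly log-concave conditional laws. Our upper bound uses both results, together with the Itô representation in their Lemma 2.3, which they credit to Song.

At a single scale, our converse uses the duality between sub-Gaussian measures and convex bodies found in Dadush et al. (2019). The new step is to combine all scales into one convex function of bounded Hessian trace. Test functions with Hessian bounded in operator norm alone give Zolotarev's metric; see Bołbotowski and Bouchitté (2024).

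**Structured sketches.** Count-Sketch is known to embed vectors with concentrated mass poorly (Freksen et al., 2018), and SRHT needs a logarithmic factor as a subspace embedding (Tropp, 2011). Our lower bounds concern a different effect. They use a coordinate vector, whose norm both sketches preserve exactly.

## 3 Sketched FL under Pointwise Intrinsic Dimension

Throughout, $1\le b\le d$ and $1\le\mathcal I\le d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $[x]_i$ for the $i$-th coordinate of $x$, and $G$ for a standard Gaussian vector. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal.

### 3.1 Losses and Noise

Let $\mathcal F(L,\mathcal I)$ consist of all $f\in C^2(\mathbb R^d)$ with
$$\|\nabla^2f(x)\|_{\rm op}\le L\quad\text{and}\quad\|\nabla^2f(x)\|_*\le L\mathcal I\qquad\text{for every }x.$$

**Remark 3.1** (The ratio definition). This class contains every $L$-smooth $C^2$ loss whose ratio $\sum_i|\lambda_i|/\max_i|\lambda_i|$ is at most $\mathcal I$ everywhere. Conversely, adding $\frac L2[x]_2^2$ to a convex member gives a $2L$-smooth loss with ratio at most $\mathcal I+1$. All our lower bounds use convex losses and survive this addition.

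**Definition 1** (Curvature price). For a random vector $X$ with $\mathbb E\|X\|^2<\infty$, let
$$\mathsf P_{\mathcal I}(X)=\sup_{f\in\mathcal F(1,\mathcal I)}\mathbb E\big[f(X)-f(0)-\langle\nabla f(0),X\rangle\big].$$
Let $\mathsf P^{\rm cvx}_{\mathcal I}(X)$ be the same supremum over convex $f$.

The class is invariant under $f\mapsto s^{-2}f(s\,\cdot)$, so both prices are homogeneous of degree two. Recall the sub-Gaussian norm
$$\|Y\|_{\psi_2}=\inf\{t>0:\ \mathbb Ee^{\langle u,Y\rangle^2/t^2}\le2\text{ for all unit }u\}.$$

**Definition 2** (Splitting cost). Let $\mathsf V(Y)$ be the infimum of $\int\|\nu_\theta\|_{\psi_2}^2\,\pi(d\theta)$ over all representations of the law of $Y$ as a mixture $\int\nu_\theta\,\pi(d\theta)$. Let
$$\mathsf S_{\mathcal I}(X)=\inf_Y\big\{\mathcal I\,\mathsf V(Y)+\mathbb E\|X-Y\|^2\big\},$$
where $Y$ ranges over all random vectors coupled with $X$.

### 3.2 Random Sketching

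A *sketch* is a random $R\in\mathbb R^{b\times d}$ with finite fourth moments and $\mathbb ER^\top R=I$. The standard examples are:

- **Gaussian.** The entries are independent $N(0,1/b)$.
- **SRHT.** Here $d$ is a power of two and coordinates are indexed by $\mathbb F_2^{\log_2d}$. We set $R_{li}=b^{-1/2}\chi_{s_l}(i)\varepsilon_i$, where $\chi_s(i)=(-1)^{s\cdot i}$. The indices $s_l$ and signs $\varepsilon_i$ are independent and uniform.
- **Count-Sketch.** The columns are independent and uniform on $\{\pm e_1,\dots,\pm e_b\}$.

Define the *descent constant*
$$\Gamma=\sup_{\|g\|=1}\mathsf P_{\mathcal I}(R^\top Rg).$$
The class $\mathcal F(L,\mathcal I)$ is closed under translations and under adding affine functions. Hence
$$\sup_{f\in\mathcal F(L,\mathcal I),\ \nabla f(x)=g}\ \mathbb Ef(x-\eta R^\top Rg)-f(x)=-\eta\|g\|^2+L\eta^2\,\mathsf P_{\mathcal I}(R^\top Rg).$$
So $1/(L\Gamma)$ is exactly the largest step size at which a sketched gradient step never increases the expected loss.

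The following property will be sufficient for an optimal descent constant. By Bernstein's inequality, it holds with a universal $\kappa$ for independent Gaussian or Rademacher entries.

**Property 1** (Johnson–Lindenstrauss moments). For all unit $u$ and all $p\ge1$,
$$\big\|\,\|Ru\|^2-1\big\|_{L^p}\le\kappa\big(\sqrt{p/b}+p/b\big).$$

### 3.3 Characterization and Convergence Analysis

We outline the proofs in Section 3.4 and give them in full in Appendices B and C.

**Theorem 3.1.** *For every random vector $X$ with finite second moment,*
$$c\,\mathsf S_{\mathcal I}(X)\le\mathsf P^{\rm cvx}_{\mathcal I}(X)\le\mathsf P_{\mathcal I}(X)\le C\,\mathsf S_{\mathcal I}(X).$$

The theorem applies equally to quantization, sparsification and mini-batch noise. For sketches it gives the following.

**Theorem 3.2.** *Every sketch has $\Gamma\ge\frac12\max\{1,\mathcal I/b\}$. Every sketch with Property 1 has $\Gamma\le C_\kappa(1+\mathcal I/b)$. For the standard sketches:*

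| Sketch | $\Gamma$, up to universal constants |
|---|---|
| Gaussian | $1+\mathcal I/b$ |
| SRHT | $1+\mathcal I\min\{1,\ \log(ed/\mathcal I)/b\}$ |
| Count-Sketch | $1+\min\{\mathcal I/\log(2b),\ d/b\}$ |

**Remark 3.2** (A fixed Hessian hides the difference). All three sketches satisfy $\mathbb E\langle u,R^\top Rg-g\rangle^2\le2/b$ for unit $u,g$. Suppose $\nabla^2f\preceq H$ everywhere for a single matrix $0\preceq H\preceq I$ with $\operatorname{tr}H\le\mathcal I$. Then the expected remainder is at most $\frac12+\mathcal I/b$ for each of them. The separation appears only when the curved directions can move.

**Remark 3.3** (Bounded vector products do not suffice). Chen et al. (2024, Property 3) ask for inner-product error at most $\log^{1.5}(d/\delta)/\sqrt b$ on fixed unit vectors, with failure probability $O(\delta)$. Let $d=m^3$ and $Z=\varepsilon\otimes\varepsilon'\otimes\varepsilon''$ for independent uniform sign vectors in $\mathbb R^m$. Take an independent Gaussian $R$, send $(Rv,[v]_1)$, and reconstruct
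$$R^\top Rv+[v]_1Z/\sqrt b.$$
This scheme is linear and unbiased. Hypercontractivity gives $\|\langle Z,u\rangle\|_{L^p}\le p^{3/2}$ for unit $u$, so it has their property up to a constant factor. Yet its price at $v=e_1$ is at least $c\min\{\mathcal Id^{2/3},d\}/b$ (Appendix C.1).

For convergence, let $\mathcal L$ be the average of the client losses. In round $t$, each client takes $K$ stochastic gradient steps of size $\eta$ from $x_{t-1}$. Let $v_t$ be $x_{t-1}$ minus the average of their final points. The server receives $R_tv_t$ for a fresh sketch $R_t$ and sets
$$x_t=x_{t-1}-D_tR_t^\top R_tv_t.$$
The symmetric preconditioner $D_t$ may depend on earlier rounds and satisfies $\alpha I\preceq D_t\preceq I$ with $\alpha>0$.

**Assumption 1** (Global loss). $\mathcal L\in\mathcal F(L,\mathcal I)$ and $\mathcal L(x_0)-\inf\mathcal L\le\Delta$.

**Assumption 2** (Clients). Client losses are $L$-smooth. Stochastic gradients are conditionally unbiased, with conditional second moment at most $B^2$.

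**Corollary 1.** *Under Assumptions 1 and 2, with $\eta K=\sqrt{\Delta/(2L\Gamma B^2T)}$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x_t)\|^2\le\frac B\alpha\sqrt{\frac{8L\Gamma\Delta}{T}}.$$
*Under Assumption 1 alone, with exact gradients, $K=1$, $D_t=I$ and $\eta=1/(2L\Gamma)$, the left side is at most $4L\Gamma\Delta/T$.*

Neither bound grows with $d$ for the three standard sketches, since each has $\Gamma\lesssim\mathcal I$.

### 3.4 Technical Results and Proof Sketch

**Sub-Gaussian noise.** The upper bound in Theorem 3.1 rests on a comparison inequality for nonconvex functions.

**Lemma 3.3.** *If $f\in\mathcal F(1,\mathcal I)$, $f(0)=0$ and $\nabla f(0)=0$, then*
$$|\mathbb Ef(Y)|+\mathbb E\|\nabla f(Y)\|^2\lesssim\mathcal I\,\mathsf V(Y).$$

We join both $0$ and a sub-Gaussian $Y$ to the same Gaussian law by martingales of bounded volatility. Itô's formula evaluates the Hessian before each new increment, which removes the dependence problem.

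**A convex witness.** Let $\mathcal H$ be the set of convex $C^2$ functions with $h\ge h(0)=0$ and $\operatorname{tr}\nabla^2h\le1$.

**Lemma 3.4.** *Every bounded random vector satisfies $\mathsf V(Y)\lesssim\sup_{h\in\mathcal H}\mathbb Eh(Y)$.*

At each dyadic scale, we remove as much sub-Gaussian mass as possible from the law of $Y$. The remaining mass is detected by a seminorm of bounded Gaussian mean. We combine these seminorms so that at most six scales contribute curvature at any point, and then take a convex envelope. A minimax argument and a Moreau envelope extend the result to every $\mathcal I$.

**Structured sketches.** By Theorem 3.1, it is enough to test convex losses. This makes decoupling available, after which the coordinates of the noise are conditionally independent.

## 4 Lower Bounds on the Number of Rounds

The descent constant describes one round. We now ask whether a server can do better by combining rounds.

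Training starts at $x_0=0$. In round $t$ the server receives an arbitrary message $y_t\in\mathbb R^b$, which covers any form of local training, and forms $u_t=R_t^\top y_t$. We consider two classes of servers.

- A *coordinatewise* server outputs points with $[x]_i=\varphi([u_1]_i,\dots,[u_T]_i)$. The function $\varphi$ may depend on the whole history, but it is the same for every $i$. This includes Adam, AMSGrad and SAFL with either optimizer.
- A *linear* server outputs points in the span of the rows of $R_1,\dots,R_T$. This includes momentum, acceleration and scalar adaptive step sizes.

Fix $n=L\Delta/\epsilon^2\ge18$. A class *stalls for $T$ rounds* if there is a nonnegative convex $\mathcal L\in\mathcal F(L,\mathcal I)$ with $\mathcal L(0)\le\Delta$ such that, with probability at least $0.9$, every point the class can output within $T$ rounds has $\|\nabla\mathcal L\|\ge\epsilon$.

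**Theorem 4.1.** *Coordinatewise servers stall for $T$ rounds in each of these cases:*

1. *Count-Sketch, with $T\le c\,\mathcal In/\log(2b)$ and $d\ge C(2b)^T$.*
2. *SRHT, with $T\le c\,\mathcal In$ and $d\ge2^{CbT}$.*

Corollary 1 gives $O(\Gamma n)$ rounds. Among bounds independent of $d$, this is therefore optimal for SRHT, and for Count-Sketch when $\mathcal I\ge\log2b$.

Theorem 4.1 needs exponential dimension. A separation remains in polynomial dimension.

**Theorem 4.2.** *With Count-Sketch and $d\ge Cb^3\mathcal In$, linear servers stall for*
$$T\le c\max\Big\{\frac{\mathcal In}{b},\ \sqrt{\frac{\mathcal In}{\log2b}}\Big\}$$
*rounds. Conversely, for every $d$, under Assumption 1 and with exact gradients, a linear server visits a point with $\|\nabla\mathcal L\|<\epsilon$ with probability at least $0.9$ within*
$$Cn\Big(\frac{\mathcal I\log2d}{b}+\sqrt{\mathcal I}\,\log^{3/2}(2d)\Big)$$
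*rounds.*

For constant $n$, these bounds match up to logarithms. For example, take $b=\mathcal I$ and $d=C\mathcal I^4$. A Gaussian sketch needs $O(1)$ rounds, while Count-Sketch needs $\Omega(\sqrt{\mathcal I/\log2\mathcal I})$.

## 5 Conclusion

Noise benefits from a pointwise bound on the intrinsic dimension exactly to the extent that it is close to a mixture of sub-Gaussian vectors. This criterion distinguishes sketches that share the same guarantee on quadratic losses.

The lower bounds are worst-case statements, and we do not claim that neural-network losses attain them. Corollary 1 holds in expectation and does not cover momentum or a preconditioner computed from the current sketch. The dependence on accuracy in Theorem 4.2 also remains open.

## A Auxiliary Lemmas

Write $X\preceq_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$.

**Lemma A.1** (van Handel, 2025, Theorem 1.1). *If $\mathbb EY=0$, then $Y\preceq_{\rm cx}C\|Y\|_{\psi_2}G$.*

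**Lemma A.2** (Hua et al., 2026, Proposition 3.3; Caffarelli, 2000). *Let $Y$ be finitely supported, with $Y\preceq_{\rm cx}(1-\delta)G$ for some $\delta\in(0,1)$. There is a coupling with $\mathbb E[G\mid Y]=Y$ in which each conditional law of $G$ has a log-concave density with respect to the standard Gaussian measure. Each such law is the image of that measure under a $1$-Lipschitz map.*

**Lemma A.3** (Fan, 1953). *Let $\mathcal X$ be compact, Hausdorff and convex, and let $\mathcal Y$ be convex. If $\Lambda:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_x\sup_y\Lambda=\sup_y\min_x\Lambda$.*

The next lemma collects standard smoothing facts. For the first part, compare Abernethy et al. (2014).

**Lemma A.4.**

*(i) For compact nonempty $A$, let $h_A(x)=\max_{a\in A}\langle a,x\rangle$, $w=\mathbb Eh_A(G)$ and $r=\max_{a\in A}\|a\|$. For $\sigma>0$, the function $\tilde h(x)=\mathbb Eh_A(x+\sigma G)$ is smooth and convex, and*
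$$h_A\le\tilde h\le h_A+\sigma w,\qquad\|\nabla\tilde h\|\le r,\qquad\operatorname{tr}\nabla^2\tilde h\le w/\sigma.$$
*If $A=-A$, then $r\le\sqrt{\pi/2}\,w$.*

*(ii) For convex $h\in C^2$ and $\lambda>0$, the Moreau envelope $\min_y\{h(y)+\|x-y\|^2/(2\lambda)\}$ is convex and $C^2$. The minimizer $y(x)$ is $1$-Lipschitz. The Hessian of the envelope is $H(I+\lambda H)^{-1}$, where $H=\nabla^2h(y(x))$.*

*Proof.* In (i), the bounds on $\tilde h$ follow from Jensen's inequality and subadditivity. Almost everywhere $\nabla h_A\in A$. This bounds the gradient, and Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\tilde h(x)=\sigma^{-1}\mathbb E\langle\nabla h_A(x+\sigma G),G\rangle\le w/\sigma.$$
If $A=-A$, then $w\ge\mathbb E|\langle a,G\rangle|$ for each $a\in A$.

In (ii), differentiate $x=y+\lambda\nabla h(y)$ and use that the gradient of the envelope is $\nabla h(y(x))$. ∎

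We also use two elementary facts. A vector with independent centered coordinates satisfies $\|Y\|_{\psi_2}\lesssim\max_i\|[Y]_i\|_{\psi_2}$ (Vershynin, 2018, Lemma 3.4.2). Next, suppose $\|\zeta_i\|_{\psi_2}\le t$ for $i\le N$, with arbitrary dependence. The sum $Q$ of the $k$ largest $\zeta_i^2$ satisfies
$$\mathbb EQ\le kt^2\log(2N/k),\tag{1}$$
because Jensen's inequality gives $\exp(\mathbb EQ/(kt^2))\le k^{-1}\sum_i\mathbb Ee^{\zeta_i^2/t^2}$.

## B Proof of Theorem 3.1

### B.1 Proof of Lemma 3.3

**Lipschitz images of a Gaussian.** Let $f\in\mathcal F(1,\mathcal I)$ be arbitrary. Let $Z=\Psi(G)$ with $\Psi$ $1$-Lipschitz, and put $m=\mathbb EZ$. We claim that
$$|\mathbb Ef(Z)-f(m)|\le\mathcal I/2,\qquad\mathbb E\|\nabla f(Z)-\nabla f(m)\|^2\le5\mathcal I.\tag{2}$$

Let $W$ be a Brownian motion and $M_t=\mathbb E[\Psi(W_1)\mid W_t]$. Then $dM_t=J_t\,dW_t$, where $J_t=\mathbb E[\nabla\Psi(W_1)\mid W_t]$ has operator norm at most $1$. Since $\nabla f$ grows at most linearly, Itô's formula gives
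$$\mathbb Ef(Z)-f(m)=\frac12\,\mathbb E\int_0^1\operatorname{tr}\big(\nabla^2f(M_t)J_tJ_t^\top\big)\,dt.$$
The integrand is at most $\mathcal I$ in absolute value. This proves the first bound.

Applied to translates of $f$, that bound shows that $q(x)=\mathbb Ef(x+Z)-f(x+m)$ satisfies $|q|\le\mathcal I/2$. The function $q$ is $2$-smooth, so
$$\|\mathbb E\nabla f(Z)-\nabla f(m)\|^2=\|\nabla q(0)\|^2\le4\big(q(0)-\inf q\big)\le4\mathcal I.$$
By the Gaussian Poincaré inequality, the total variance of $\nabla f(\Psi(G))$ is at most $\sup_x\|\nabla^2f(x)\|_F^2\le\mathcal I$. This proves (2).

**Vectors dominated by a Gaussian.** If $Y\preceq_{\rm cx}sG$, then
$$|\mathbb Ef(Y)-f(0)|\le\mathcal Is^2,\qquad\mathbb E\|\nabla f(Y)-\nabla f(0)\|^2\le20\,\mathcal Is^2.\tag{3}$$
By scaling, take $s=1$. The left sides are continuous in $Y\in L^2$. Also, $Y$ is an $L^2$ limit of vectors $(1-\delta)\mathbb E[Y\mid\mathcal G]$ with $\mathcal G$ a finite $\sigma$-field. We may therefore assume that Lemma A.2 applies.

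In that coupling, apply (2) conditionally on $Y$ to compare $G$ with $Y$. Apply it again with $\Psi$ the identity to compare $G$ with $0$. The triangle inequality gives (3).

**Mixtures.** Now let $f(0)=0$ and $\nabla f(0)=0$, and suppose $\|Y\|_{\psi_2}=t$. Its mean $m$ satisfies $\|m\|\le t\sqrt{\log2}$, so $\|Y-m\|_{\psi_2}\le2t$. By Lemma A.1, we can apply (3) to $Y-m$ and $f(m+\cdot)$ with $s=Ct$. Since $|f(m)|\le t^2/2$ and $\|\nabla f(m)\|\le t$,
$$|\mathbb Ef(Y)|+\mathbb E\|\nabla f(Y)\|^2\lesssim\mathcal It^2.$$
Averaging over the components of a mixture proves the lemma. ∎

### B.2 Proof of Lemma 3.4

Partition the range of $Y$ into finitely many cells of diameter at most $\delta$, and let $Y'$ be the conditional mean given the cell. Then $\mathbb Eh(Y')\le\mathbb Eh(Y)$ for convex $h$. Since $\|Y-Y'\|\le\delta$, we also have $\mathsf V(Y)\le2\mathsf V(Y')+3\delta^2$. So we may assume that the law $\mu$ of $Y$ has finite support.

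**Step 1: removing sub-Gaussian mass.** Let $\mathcal C_k$ be the closed convex cone of nonnegative measures $\nu$ on $\operatorname{supp}\mu$ such that
$$\int\big(e^{\langle u,x\rangle^2/4^k}-2\big)\,\nu(dx)\le0\qquad\text{for all unit }u.$$
Fix $k_0\in\mathbb Z$ and set $\rho_{k_0}=\mu$. For $k\ge k_0$, choose $\nu_k\in\mathcal C_k$ of largest mass subject to $\nu_k\le\rho_k$, and put $\rho_{k+1}=\rho_k-\nu_k$. The support is bounded, so $\rho_k=0$ for large $k$. Thus $\mu=\sum_k\nu_k$, and each nonzero $\nu_k$, once normalized, has $\psi_2$-norm at most $2^k$.

Suppose $\rho_{k+1}\ne0$. No probability measure on its support belongs to $\mathcal C_k$, since a small multiple of it could be added to $\nu_k$. By Lemma A.3, there is a probability measure $\lambda_k$ on the sphere such that
$$\int e^{\langle u,x\rangle^2/4^k}\lambda_k(du)>2\qquad\text{for all }x\in\operatorname{supp}\rho_{k+1}.$$
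Define the Orlicz seminorm
$$N_k(x)=\inf\Big\{t>0:\int e^{\langle u,x\rangle^2/t^2}\lambda_k(du)\le2\Big\}.$$
Then $N_k\ge2^k$ on $\operatorname{supp}\rho_{k+1}$.

To bound its Gaussian mean, put $U(x)=\int e^{3\langle u,x\rangle^2/8}\lambda_k(du)\ge1$. Jensen's inequality gives
$$\int e^{3\langle u,x\rangle^2/(8U)}\lambda_k(du)\le U^{1/U}<2,$$
so $N_k^2\le8U/3$. Since $\mathbb EU(G)=2$, we obtain $\mathbb EN_k(G)\le3$.

Let $\Phi$ be the maximum of $0$ and the finitely many functions $2^{k+1}N_k-4^k$. It is convex, and it is at least $4^k$ on the support of $\nu_{k+1}$. Therefore
$$\mathsf V(Y)\le\sum_k4^k\nu_k(\mathbb R^d)\le4^{k_0}+4\,\mathbb E\Phi(Y).\tag{4}$$

**Step 2: combining the scales.** For $j\ge k_0$, define the seminorm
$$a_j=2^{-j}\sum_k2^{-|j-k|/2}N_k.$$
It satisfies $a_{j+1}\le a_j/\sqrt2$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, it also satisfies $\mathbb Ea_j(G)\le18\cdot2^{-j}$.

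Put $q_j(x)=\mathbb Ea_j(x+2^jG/72)$. A seminorm is the support function of a symmetric compact set, so Lemma A.4(i) gives
$$a_j\le q_j\le a_j+\tfrac14,\qquad\|\nabla q_j\|^2+\|\nabla^2q_j\|_*\lesssim4^{-j}.$$
Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac12,\infty)$. Define
$$F=3\sum_{j\ge k_0}4^j\,\theta(q_j).$$
The sum is locally finite because $a_j\to0$ locally uniformly. The function $F$ is even and nonnegative, and $F(0)=0$.

The Hessian of each summand has nuclear norm $O(1)$, and it vanishes unless $\frac1{12}<a_j(x)<\frac12$. Since $a_{j+6}\le a_j/8$, at most six indices satisfy this at any $x$. Hence $\|\nabla^2F\|_*\le C_0$ for a universal $C_0$.

We claim that $\Phi\le F$. Suppose $2^{k+1}N_k(x)>4^k$, so that $a_k(x)>\frac12$. Let $j\ge k$ be the largest index with $a_j(x)>\frac12$. Then $F(x)\ge3\cdot4^j$. On the other hand, $a_{j+1}(x)\le\frac12$ gives $N_k(x)\le2^{j+(j+1-k)/2}$. Thus
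$$2^{k+1}N_k(x)\le2^{3/2}\,4^j\le F(x),$$
which proves the claim.

**Step 3: restoring convexity.** Let $h$ be the largest convex function below $F$. It is even, $\Phi\le h\le F$, and $h(0)=0$.

Write $P_sh(x)=\mathbb Eh(x+\sqrt sG)$. The Hessian bound gives $P_sF\le F+C_0s/2$. So $P_sh-C_0s/2$ is a convex function below $F$, and maximality yields
$$P_sh\le h+C_0s/2.$$
The function $h_\delta=P_\delta h$ is smooth, convex and even, with $h_\delta\ge\Phi$ and $h_\delta(0)\le C_0\delta/2$. It also satisfies $P_sh_\delta\le h_\delta+C_0s/2$. Letting $s\downarrow0$ gives $\operatorname{tr}\nabla^2h_\delta\le C_0$.

Hence $(h_\delta-h_\delta(0))/C_0\in\mathcal H$. Substitute in (4), then let $\delta\downarrow0$ and $k_0\to-\infty$. ∎

### B.3 Proof of Theorem 3.1

**Upper bound.** Subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$. For any $Y$ coupled with $X$, smoothness gives
$$f(X)\le f(Y)+\tfrac12\|\nabla f(Y)\|^2+\|X-Y\|^2.$$
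Take expectations and apply Lemma 3.3.

**Lower bound.** Let $X'=X\mathbf 1\{\|X\|\le r\}$. Convex functions have nonnegative remainders, so $\mathsf P^{\rm cvx}_{\mathcal I}(X')\le\mathsf P^{\rm cvx}_{\mathcal I}(X)$. Also $\mathsf S_{\mathcal I}(X)\le2\mathsf S_{\mathcal I}(X')+2\mathbb E\|X-X'\|^2$. Letting $r\to\infty$, it suffices to treat $\|X\|\le r$.

The joint laws of $(X,Y)$ with the given first marginal and $\|Y\|\le r$ form a weakly compact convex set. Lemmas 3.4 and A.3 give
$$\mathsf S_{\mathcal I}(X)\lesssim\min_Y\sup_{h\in\mathcal H}\mathbb E\big[\mathcal Ih(Y)+\tfrac12\|X-Y\|^2\big]=\sup_{h\in\mathcal H}\mathbb Ef_h(X),$$
where $f_h(x)=\min_y\{\mathcal Ih(y)+\frac12\|x-y\|^2\}$. The constraint $\|Y\|\le r$ costs nothing in the last step, because the minimizer is $1$-Lipschitz and fixes $0$.

By Lemma A.4(ii), $f_h$ is a convex member of $\mathcal F(1,\mathcal I)$. It vanishes at $0$ together with its gradient. So the right side is at most $\mathsf P^{\rm cvx}_{\mathcal I}(X)$. ∎

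## C Proofs of Theorem 3.2 and Corollary 1

### C.1 Two Consequences of Theorem 3.1

**Lemma C.1.** *For every finite symmetric set $A$ of unit vectors,*
$$\mathsf P_{\mathcal I}(X)\gtrsim\big(\mathbb Eh_A(X)\big)^2\min\{1,\ \mathcal I/\log|A|\}.$$

*Proof.* Apply (1) with $k=1$ to each component of a mixture. For any $Y$, this gives
$$\mathbb Eh_A(X)\le\sqrt{\mathsf V(Y)\log(2|A|)}+\sqrt{\mathbb E\|X-Y\|^2}.$$
Square, take the infimum over $Y$, and use Theorem 3.1. ∎

For Remark 3.3, take $A=\operatorname{supp}(Z)/\sqrt d$ and let $X$ be the reconstruction of $e_1$. Then $\log|A|\le3d^{1/3}$ and $\mathbb Eh_A(X)\ge\mathbb E\langle Z,X\rangle/\sqrt d=\sqrt{d/b}$. The stated bound follows.

**Lemma C.2.** *Suppose that, given a $\sigma$-field $\mathcal G$, the columns $r_i$ of $R$ are independent centered unit vectors. Let $R'$ be a conditionally independent copy, and let $y=R'g$ with $\|g\|=1$. Then $\mathbb E\|y\|^2=1$ and*
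$$\mathsf P_{\mathcal I}(R^\top Rg)\lesssim1+\mathsf S_{\mathcal I}(R^\top y).$$

*Proof.* The first claim follows by expanding the square. For the second, we use standard decoupling (Vershynin, 2018, Section 6.1). With $J$ a uniformly random set of coordinates,
$$R^\top Rg-g=4\,\mathbb E_J\sum_{i\in J,\,j\notin J}\langle r_i,r_j\rangle[g]_je_i.$$
For fixed $J$, replacing $r_j$ by $r'_j$ does not change the law of the sum. The new sum is the conditional expectation of $R^\top y$ given $\mathcal G$, $(r_i)_{i\in J}$ and $(r'_j)_{j\notin J}$. Thus $R^\top Rg-g\preceq_{\rm cx}4R^\top y$, and
$$\mathsf P^{\rm cvx}_{\mathcal I}(R^\top Rg-g)\le16\,\mathsf P^{\rm cvx}_{\mathcal I}(R^\top y).$$
Conclude by Theorem 3.1 and the inequality $\mathsf S_{\mathcal I}(g+X)\le2+2\mathsf S_{\mathcal I}(X)$. ∎

### C.2 General and Gaussian Sketches

**Lower bound.** The loss $\frac12\langle g,x\rangle^2$ and Jensen's inequality give $\Gamma\ge\frac12$. Since $R^\top R$ has rank at most $b$,
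$$\sum_i\mathbb E\|R^\top Re_i\|^2\ge\mathbb E(\operatorname{tr}R^\top R)^2/b\ge d^2/b.$$
The loss $\frac{\mathcal I}{2d}\|x\|^2$ therefore gives $\Gamma\ge\mathcal I/(2b)$.

**Upper bound under Property 1.** Let $u,g$ be unit vectors, and put $Y=R^\top Rg-g$ and $U=1+\|Rg\|$.

For $p\le b$, polarization gives $\|\langle u,Y\rangle\|_{L^p}\le2\kappa\sqrt{p/b}$. For $p\ge b$, we have $|\langle u,Y\rangle|/U\le1+\|Ru\|$, whose $L^p$ norm is at most $C_\kappa\sqrt{p/b}$. Hence $\|Y/U\|_{\psi_2}^2\le C_\kappa/b$.

By Jensen's inequality, conditioning on an event of probability $\pi$ multiplies a squared $\psi_2$-norm by at most $\log_2(2/\pi)$. Since $\mathbb EU^4\le C_\kappa$, the events $\{2^j\le U<2^{j+1}\}$ have probabilities $\pi_j\le C_\kappa16^{-j}$. Using them as the mixture components,
$$\mathsf V(Y)\le\frac{C_\kappa}b\sum_{j\ge0}4^{j+1}\pi_j\log_2(2/\pi_j)\le\frac{C'_\kappa}b.$$
So $\mathsf S_{\mathcal I}(R^\top Rg)\le1+C'_\kappa\mathcal I/b$. Theorem 3.1 gives the claim, including the Gaussian row of the table.

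### C.3 Count-Sketch

**Upper bound.** Apply Lemma C.2. Given $y\ne0$, the coordinates $\langle r_i,y\rangle$ of $R^\top y$ are independent and centered. With $\ell=\log(1+b)$, convexity of the exponential gives
$$\mathbb E\big[e^{\ell\langle r_i,y\rangle^2/\|y\|^2}\mid y\big]=\frac1b\sum_{j=1}^be^{\ell[y]_j^2/\|y\|^2}\le1+\frac{e^\ell-1}b=2.$$
Thus $\mathsf V(R^\top y)\lesssim1/\log(2b)$. Also $\mathbb E\|R^\top y\|^2=d/b$. Taking $Y=R^\top y$ or $Y=0$ in Definition 2 gives the two terms of the minimum.

**Lower bound.** The vector $X=R^\top Re_1$ has $1+\mathrm{Bin}(d-1,1/b)$ nonzero entries, all equal to $\pm1$. A binomial variable is at least the floor of its mean with probability at least $\frac12$. So with that probability, $X$ has at least $k=\lceil d/b\rceil$ nonzero entries.

Let $A$ consist of the vectors with $k$ entries $\pm k^{-1/2}$ and all others zero. Then $\mathbb Eh_A(X)\ge\sqrt k/2$ and $\log|A|\le k\log(2eb)$. Lemma C.1 gives $\Gamma\gtrsim\min\{d/b,\mathcal I/\log2b\}$.

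### C.4 SRHT

Write $\ell=\log(ed/\mathcal I)$.

**Upper bound.** Apply Lemma C.2 conditionally on $s=(s_1,\dots,s_b)$. Put $z_j=\varepsilon'_j[g]_j$ and $\hat z(t)=\sum_jz_j\chi_t(j)$. Then
$$[R^\top y]_i=\varepsilon_i\beta_i,\qquad\beta_i=\frac1b\sum_{l=1}^b\chi_{s_l}(i)\hat z(s_l).$$
We have $|\beta_i|\le\|y\|$, and the signs $\varepsilon_i$ are independent of $(s,z)$. Hence $\mathsf V(R^\top y)\lesssim1$ and $\Gamma\lesssim\mathcal I$.

For the other term, orthogonality of characters gives $\mathbb E[\beta_i\mid z]=z_i$ and $\mathbb E\hat z(s_l)^2=1$. Let $\xi_i=\beta_i-z_i$ and $k=\lceil\mathcal I\rceil$, and let $Q$ be the sum of the $k$ largest $\xi_i^2$. Form $Y$ from $(\varepsilon_i\xi_i)_i$ by setting those $k$ coordinates to zero. Given $(s,z)$, we have $\|Y\|_{\psi_2}^2\lesssim Q/k$ and $\|R^\top y-Y\|^2\le2+2Q$. Therefore
$$\mathsf S_{\mathcal I}(R^\top y)\lesssim1+\mathbb EQ.$$

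The quantity $Q$ is the square of a norm of $\xi$. By symmetrization, at the cost of a factor $4$ we may replace $\xi_i$ by $b^{-1}\sum_l\sigma_l\chi_{s_l}(i)\hat z(s_l)$, with fresh signs $\sigma_l$. Given $(s,z)$, each of these has squared $\psi_2$-norm at most $Cb^{-2}\sum_l\hat z(s_l)^2$, whose mean is $C/b$. Now (1) gives $\mathbb EQ\lesssim\mathcal I\ell/b$.

**Lower bound.** By the general bound in C.2, we may assume that $\ell$ exceeds a large universal constant and that $b\le\mathcal I\ell$.

Take $X=R^\top Re_0$. Then $|[X]_i|=|\beta_i|$, where now $\beta_i=b^{-1}\sum_l\chi_{s_l}(i)$. For $i\ne0$, each $\beta_i$ is an average of $b$ independent signs. These averages are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

Let $m=\min\{b,\lfloor\ell/10\rfloor\}$, and split the $b$ signs into $m$ blocks of size at least $b/(2m)$. By Paley–Zygmund and symmetry, a sum of $N$ signs is at least $\sqrt{N/2}$ with probability at least $1/24$. Hence
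$$\mathbb P\big(\beta_i\ge\tfrac12\sqrt{m/b}\big)\ge24^{-m}\ge e^{-\ell/3}.$$
Put $k=\lceil de^{-\ell/2}\rceil\ge\mathcal Ie^{\ell/2-1}$. For large $\ell$, the expected number of such indices $i\ne0$ is at least $\max\{8,2k\}$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $\frac12$.

The set of the first $k$ such indices depends only on the multiset $\{s_1,\dots,s_b\}$. There are at most $(2ed/b)^b$ multisets. Since $b\le\mathcal I\ell\le d$,
$$b\log(2ed/b)\le\mathcal I\ell^2\le k.$$
Let $A$ consist of the vectors with entries $\pm k^{-1/2}$ on one of these sets and zero elsewhere. Then $\log|A|\le2k$ and $\mathbb Eh_A(X)\ge\frac14\sqrt{km/b}$. As $k\ge\mathcal I$, Lemma C.1 gives
$$\Gamma\gtrsim\mathcal Im/b\asymp\mathcal I\min\{1,\ell/b\}.$$
This completes the proof of Theorem 3.2. ∎

### C.5 Proof of Corollary 1

Write $g=\nabla\mathcal L(x_{t-1})$. The function $z\mapsto\mathcal L(x_{t-1}-D_tz)$ belongs to $\mathcal F(L,\mathcal I)$. Averaging over $R_t$ alone gives
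$$\mathbb E_{R_t}\mathcal L(x_t)\le\mathcal L(x_{t-1})-\langle g,D_tv_t\rangle+L\Gamma\|v_t\|^2.$$
If $D_t=I$ and $v_t=g/(2L\Gamma)$, the decrease is at least $\|g\|^2/(4L\Gamma)$. Summing proves the second claim.

For the first, put $\gamma=\eta K$ and condition on the earlier rounds. Then $\|g\|\le B$ and $\mathbb E\|v_t\|^2\le\gamma^2B^2$. After $k$ local steps, a client has moved at most $\eta kB$ in expectation. Smoothness therefore gives $\|\mathbb Ev_t-\gamma g\|\le L\gamma^2B/2$. Using $\Gamma\ge\frac12$,
$$\mathbb E\mathcal L(x_t)\le\mathcal L(x_{t-1})-\alpha\gamma\|g\|^2+2L\Gamma\gamma^2B^2.$$
Sum over $t$ and substitute the value of $\gamma$. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 The Hard Loss

The hard loss rewards progress in the first coordinate and penalizes the accompanying movement of the other coordinates.

**Lemma D.1.** *Let $A$ be a compact subset of the unit ball of $e_1^\perp$ such that $w=\mathbb Eh_A(G)$ satisfies $w^2\le\mathcal In/4$. There is a nonnegative convex $\mathcal L\in\mathcal F(L,\mathcal I)$ with $\mathcal L(0)\le\Delta$ such that*
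$$[x]_1\le h_A(x)\quad\Longrightarrow\quad\|\nabla\mathcal L(x)\|\ge\epsilon.$$

*Proof.* Rescale so that $L=\epsilon=1$ and $\Delta=n$. Smooth $h_A$ as in Lemma A.4(i) with $\sigma=\sqrt{n/\mathcal I}$, and let $\psi$ be the Moreau envelope of the result with $\lambda=2$. This envelope lowers a $1$-Lipschitz function by at most $1$. So $\psi$ is convex, $1$-Lipschitz and independent of $[x]_1$, and
$$\psi\ge h_A-1,\qquad\psi(0)\le n/2,\qquad\nabla^2\psi\preceq I/2,\qquad\operatorname{tr}\nabla^2\psi\le\mathcal I/2.$$
Choose a convex $\phi\in C^2(\mathbb R)$ with $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[8,\infty)$ and $\phi''\le\frac14$. Set
$$\mathcal L(x)=\phi\big(9-[x]_1+\psi(x)\big).$$
Its Hessian is $\phi''vv^\top+\phi'\nabla^2\psi$, where $v=\nabla\psi-e_1$ has $\|v\|^2\le2$. Thus $\mathcal L$ is a convex member of $\mathcal F(1,\mathcal I)$, and $\mathcal L(0)\le9+n/2\le n$. If $[x]_1\le h_A(x)$, the argument of $\phi$ is at least $8$, so $\partial_1\mathcal L(x)=-1$. ∎

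For a family $\mathcal J$ of $k$-subsets of $\{2,\dots,d\}$ and $a>0$, the Gaussian maximal inequality gives
$$A=\{a\mathbf 1_J/k:J\in\mathcal J\}\quad\Longrightarrow\quad w^2\le2a^2\log|\mathcal J|/k.\tag{5}$$

### D.2 Proof of Theorem 4.1

Call $i\ne1$ a *twin* if columns $i$ and $1$ coincide in each of $R_1,\dots,R_T$. For a twin, a coordinatewise server outputs $[x]_i=[x]_1$ whatever the messages are. So if some $J\in\mathcal J$ consists of twins, then $[x]_1\le h_A(x)$ for the set in (5) with $a=1$.

We will use that a binomial variable with mean at least $40$ is at least half its mean with probability at least $0.9$.

**Count-Sketch.** Each $i\ne1$ is a twin independently with probability $p=(2b)^{-T}$. With probability at least $0.9$, there are at least $k=\lceil(d-1)p/2\rceil$ twins. Let $\mathcal J$ contain all $k$-subsets. Then $w^2\le2\log(ed/k)\lesssim T\log2b$, and Lemma D.1 applies.

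**SRHT.** Identify the first coordinate with the index $0$. The $bT$ sampled characters all equal $1$ on a subspace of size at least $d2^{-bT}$. Put $k=20bT\log_2d$ and $N=2^{T+1}k$. For $d\ge2^{CbT}$, the subspace has at least $N$ nonzero elements. Take the first $N$ of them.

Given the characters, each of these is a twin independently with probability $2^{-T}$. So at least $k$ are twins with probability at least $0.9$. Let $\mathcal J$ contain every $k$-subset of every $N$-set that can arise this way. Then $|\mathcal J|\le d^{bT}(eN/k)^k$. By (5), $w^2\lesssim T$, and Lemma D.1 applies. ∎

### D.3 Proof of Theorem 4.2

**The term $\mathcal In/b$.** Let $\Pi$ be the orthogonal projection onto the span of all rows. Its rank is at most $bT$ and the coordinates are exchangeable, so $\mathbb E\|\Pi e_1\|^2\le bT/d$. With probability at least $0.9$,
$$\|\Pi e_1\|\le\rho:=\sqrt{10bT/d}\le\tfrac12.$$
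Every $x$ in the span then satisfies $|[x]_1|\le\rho\|x\|$, and hence $[x]_1\le2\rho\|x-[x]_1e_1\|$. Apply Lemma D.1 to the ball of radius $2\rho$ in $e_1^\perp$, for which $w^2\le40bT$.

**The square-root term.** Here $T^2\le\mathcal In$, so $d\ge Cb^3T^2$. Stack the sketches, and let $r_1,\dots,r_d\in\mathbb R^{bT}$ be the resulting independent, identically distributed columns. Every output has the form $[x]_i=\langle r_i,y\rangle$ for some $y$. In particular, $[x]_1\le T\|y\|_\infty$.

For fixed $y$,
$$\mathbb P\big(\langle r_i,y\rangle\ge\|y\|_\infty\big)\ge\frac1{4b}.$$
Indeed, the block containing a largest entry selects it with the correct sign with probability $1/(2b)$, and the contribution of the other blocks is independent and symmetric.

Half-spaces in $\mathbb R^{bT}$ have VC dimension $bT+1$. The expected uniform deviation of their empirical frequencies over $r_2,\dots,r_d$ is therefore $O(\sqrt{bT/d})$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, with probability at least $0.9$ the following holds for all $y$ simultaneously: at least $k=\lceil(d-1)/(8b)\rceil$ indices $i\ne1$ have $[x]_i\ge\|y\|_\infty$.

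Use (5) with $a=T$ and all $k$-subsets. The vectors in $A$ have norm $T/\sqrt k\le1$, every output satisfies $[x]_1\le h_A(x)$, and $w^2\lesssim T^2\log2b$. Lemma D.1 applies.

**Upper bound.** Let $\ell=\log2d$ and $m=\lceil\mathcal I\ell/b+\sqrt{\mathcal I}\,\ell^{3/2}\rceil$. The server holds its iterate fixed for $m$ rounds and averages the $m$ desketched gradients. This equals one use of the stacked sketch $m^{-1/2}(R_1;\dots;R_m)$, the block construction of Kane and Nelson (2014). We show that its descent constant is $O(1)$.

Lemma C.2 applies. The decoupled vector has coordinates
$$\zeta_i=\frac1m\sum_{t=1}^m\langle R_te_i,y_t\rangle,\qquad y_t=R'_tg.$$
Given the $y_t$, these coordinates are independent and symmetric. Conditioning also on their absolute values shows that $\mathsf V(\zeta)\lesssim\mathbb E\max_i\zeta_i^2$. Bernstein's inequality and a union bound give
$$\mathbb E\big[\max_i\zeta_i^2\mid y_1,\dots,y_m\big]\lesssim\frac{\ell}{m^2b}\sum_t\|y_t\|^2+\frac{\ell^2}{m^2}\max_t\|y_t\|_\infty^2.$$

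We have $\mathbb E\|y_t\|^2=1$. Given the bucket assignments, each entry of $y_t$ is a Rademacher sum whose coefficient vector has norm at most $1$. So (1) gives $\mathbb E\max_t\|y_t\|_\infty^2\lesssim\log(2mb)\lesssim\ell$. The stacked sketch therefore has
$$\Gamma\lesssim1+\mathcal I\Big(\frac{\ell}{mb}+\frac{\ell^3}{m^2}\Big)\lesssim1.$$
By Corollary 1 and Markov's inequality, $O(n)$ steps suffice with probability at least $0.9$. They take $O(mn)$ rounds. ∎
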